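# A RANK-FREE BOUND ON THE NUMBER OF NEWTON SYSTEMS FOR LOG-DETERMINANT MINIMIZATION IN EUCLIDEAN JORDAN ALGEBRAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $\operatorname{tr}(x)-\log\det(x)$ on a linearly constrained symmetric cone. From any feasible interior point $x_0$, our algorithm reaches the region of quadratic convergence after solving $O(\gamma\log(2+\lambda))$ Newton systems. Here $\lambda$ is the initial Newton decrement, and $\gamma$ is an index of the spectrum of the minimizer $x^*$ relative to $x_0$. If $x_0/\kappa\le x^*\le\kappa x_0$ with $\kappa\ge2$, then $\gamma\le\kappa$. We also prove a lower bound for deterministic methods that see the constraints only through Newton systems, on symmetric matrices of sufficiently large order. Such methods need $\gamma/5-2$ systems for every inversion-symmetric relative spectrum with $\gamma\ge16$, and a further logarithmic factor in the worst case.

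## 1. Introduction

The problem studied here originates in dextrous hand grasping. Buss, Hashimoto and Moore [4] expressed friction constraints as positivity conditions and computed contact forces by minimizing

$$\Phi(x)=\operatorname{tr}(x)-\log\det(x).\qquad(*)$$

Helmke, Ricardo and Yoshizawa [9] posed $(*)$ on an affine slice $\mathcal C$ of the symmetric cone of a Euclidean Jordan algebra of rank $r$. Their main theorem states that a damped Newton iteration with an explicit step-size converges to the minimizer $x^*$ from every $x_0\in\mathcal C$, eventually at a quadratic rate. It does not say when the quadratic phase begins. In grasp control a previous solution is usually at hand, so a natural case to consider is

$$x_0/\kappa\le x^*\le\kappa x_0,\qquad \kappa\ge2.\tag{1}$$

Even for $\kappa=2$, the algorithm of [9] can take order $\sqrt r$ steps (Example 1).

Several bounds for the first phase are known. With $\Delta=\Phi(x_0)-\Phi(x^*)$, the standard damped Newton method takes $O(1+\Delta)$ steps [16]. The path-following scheme of Dvurechensky and Nesterov [7] takes $O(\sqrt\Delta)$ steps, and barrier methods take $O(\sqrt r)$ steps [16], [17], [18], both up to logarithmic factors. Under (1), the worst cases of all these bounds are polynomial in $r$. For Hessian-stable functions, ball acceleration and width reduction lower the exponent of the dimension to $1/3$ [5], [1].

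The polynomial dependence on $r$ can be traded for a dependence on $\kappa$. On the interval (1) the Hessian has condition number at most $\kappa^4$ relative to its value at $x_0$. After extending the logarithm quadratically, accelerated gradient steps [15] in that fixed metric therefore need $O(\kappa^2\log(r\kappa))$ linear systems; compare [11]. To our knowledge, this is the best previous bound that is logarithmic in $r$.

We lower the exponent of $\kappa$ to one and replace $\kappa$ by a smaller quantity. Let $\nu_1,\dots,\nu_r$ be the eigenvalues of $x^*$ relative to $x_0$, and put

$$\sigma_i=\nu_i+\nu_i^{-1}-2,\qquad D=\sum_i\sigma_i,\qquad \gamma=\min\Big\{K\ge2:\ \sum_i(\sigma_i-K)_+\le K^2\Big\}.\tag{2}$$

Given $K\ge\gamma$ and $H\ge D$, our algorithm reaches the quadratic phase after $O(K\log(2+H/K^2))$ Newton systems. Without such information it needs $O(\gamma\log(2+\min\{\lambda,r/\gamma\}))$ systems, where $\lambda$ is the Newton decrement at $x_0$ (Theorem 1). For $\kappa=r^{1/4}$ this is $O(r^{1/4}\log r)$, whereas barrier methods and the fixed metric both give order $\sqrt r$, up to logarithms.

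Theorem 2 concerns deterministic methods that access the constraints only through Newton systems, on matrices of sufficiently large order. In that model, the first bound is optimal up to a constant factor for $K\ge16$ and $H\ge K^2$. Moreover, $\gamma$ determines the complexity up to the logarithm for each inversion-symmetric spectrum with $\gamma\ge16$.

The gain is for moderately distant starting points. For very distant ones the earlier bounds can be smaller, and alternating between methods gives the best of them up to a constant factor. Our constants are large, and the iterates of the first phase need not be feasible. We count linear systems rather than arithmetic operations; for the latter, in linear programming, see Jiang, Kyng and Zöcklein [10].

Several ingredients are borrowed. The divergence $D$ was used by Permenter [18], whose analysis underlies Section 3. The inner iteration is modeled on Douglas–Rachford splitting [12] with restarts [2], and uses Smale's parametrization $z=v-v^{-1}$ (see [10]). The potential argument resembles reward–regret duality in online learning [13]. The new element is the choice of metric. Each cycle starts in the metric of the geodesic midpoint between a reference point and the current iterate, and then adapts this metric to the residuals.

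Section 2 collects facts on Jordan algebras, and Section 3 introduces Newton systems and the index. The metric and the step-size are selected in Section 4. Section 5 contains the convergence theorem and Section 6 the lower bound.

## 2. Preliminaries

Let $V$ be a Euclidean Jordan algebra of rank $r$, with unit $e$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and open symmetric cone $\Omega$. We write $x\le y$ if $y-x\in\overline\Omega$. Put $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. Functions of an element are defined by its spectral decomposition. The norms $\|x\|_1$, $\|x\|$, $\|x\|_\infty$ are the $\ell_1$, $\ell_2$, $\ell_\infty$ norms of the eigenvalues; the first and the last are dual to each other.

We use two standard facts [8, Chapters II–IV].

**(J1)** For $a\in\Omega$, the operator $P(a)$ is self-adjoint and maps $\Omega$ onto $\Omega$, with inverse $P(a^{-1})$. For $x\in V$ one has $\det(P(a)x)=\det(a)^2\det(x)$ and $P(P(a)x)=P(a)P(x)P(a)$. For $x\in\Omega$ one has $(P(a)x)^{-1}=P(a)^{-1}x^{-1}$.

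**(J2)** A Jordan frame $c_1,\dots,c_r$ determines an orthogonal decomposition $V=\bigoplus_{i\le j}V_{ij}$ with $V_{ii}=\mathbb Rc_i$. For $a=\sum\alpha_ic_i$, the operators $L(a)$ and $P(a)$ act on $V_{ij}$ as the scalars $(\alpha_i+\alpha_j)/2$ and $\alpha_i\alpha_j$.

These have two consequences.

**(J3)** If $a\in\Omega$ and $a\le e$, then $P(a)$ increases none of the three norms. For $\|\cdot\|$ this follows from (J2). For $\|\cdot\|_\infty$ it follows from positivity and $P(a)e\le e$, and for $\|\cdot\|_1$ by duality.

**(J4)** For $x\in\Omega$, the eigenvalues of $P(x^{1/2})s$ are the roots of $t\mapsto\det(tx^{-1}-s)$. Hence they do not change when $(x,s)$ is replaced by $(P(a)x,P(a)^{-1}s)$ with $a\in\Omega$.

For $p\in\Omega$ define

$$\tau(p)=2e-4(e+p)^{-1},\qquad J(p)=P\big(2p^{1/2}\circ(e+p)^{-1}\big).$$

Property (J3) applies to $J(p)$. By the spectral decomposition,

$$\|\tau(p)\|_\infty\le2,\qquad \tau(p^{-1})=-\tau(p),\qquad \tau(p)\le p-e.\tag{3}$$

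**Lemma 1.** *Let $p\in\Omega$, $\|\delta\|\le1/2$ and $d=\tau(P(p^{1/2})(e+\delta))-\tau(p)$. Then*

$$\|d\|\le8\|\delta\|,\qquad\|d\|_1\le8\|\delta\|_1,\qquad\|d-J(p)\delta\|_1\le8\|\delta\|^2.$$

*Proof.* Put $b=(e+p)^{-1/2}$ and $\hat\delta=P(b\circ p^{1/2})\delta$. Then
$$e+P(p^{1/2})(e+\delta)=P(b)^{-1}(e+\hat\delta).$$
By (J1) and (J2),

$$d=4P(b)\big[\hat\delta\circ(e+\hat\delta)^{-1}\big]=J(p)\delta-4P(b)\big[\hat\delta^2\circ(e+\hat\delta)^{-1}\big].$$

Both $b$ and $b\circ p^{1/2}$ are at most $e$. The estimates follow from (J3), which also gives $\|(e+\hat\delta)^{-1}\|_\infty\le2$. □

## 3. Cost Function, Index and Properties

Let $a_1,\dots,a_m\in V$ be linearly independent, and let
$$\mathcal C=\{x\in\Omega:\langle a_j,x\rangle=b_j,\ j=1,\dots,m\}$$
contain a given point $x_0$. Put $T=\{a_1,\dots,a_m\}^\perp$. The function $\Phi$ is strictly convex on $\mathcal C$ with compact sublevel sets [9, Proposition 1], so it has a unique minimizer $x^*$. With $s^*=(x^*)^{-1}$, the optimality condition is

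$$(x^*,s^*)\in\mathcal A:=(x_0+T)\times(e+T^\perp).$$

**Definition 1.** *The Newton system with data $p\in\Omega$, $h\in V$ asks for the unique $\xi\in T$ with $P(p)^{-1}\xi-h\in T^\perp$.*

This amounts to one linear system with the matrix $(\langle a_i,P(p)a_j\rangle)$, as in one step of [9]. For $x\in\mathcal C$, the data $p=x$, $h=e-x^{-1}$ give the Riemannian gradient $\operatorname{grad}\Phi(x)$. The Newton decrement is $\lambda(x)=\|P(x^{-1/2})\operatorname{grad}\Phi(x)\|$.

For $w\in\Omega$, the *eigenvalues of $x^*$ relative to $w$* are the eigenvalues $\nu_i$ of $P(w^{-1/2})x^*$. They define the *divergence* $D(w)$ and the *index* $\gamma(w)$ by (2). Thus

$$D(w)=\langle w,s^*\rangle+\langle w^{-1},x^*\rangle-2r=\langle w-x^*,s^*-w^{-1}\rangle.$$

The function $D$ is convex, because its second derivative in the direction $P(w^{1/2})\delta$ equals $2\langle\delta^2,P(w^{-1/2})x^*\rangle\ge0$. The inequality in (2) holds for every $K\ge\gamma(w)$, and

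$$\gamma(w)\le\max\{2,\sqrt{D(w)}\},\qquad \nu_i^{\pm1}\le\sigma_i+2\le\min\{D(w)+2,\ 2\gamma(w)^2\}.\tag{4}$$

*Rescaling by $P(a)$*, for $a\in\Omega$, means the change of coordinates $(x,s)\mapsto(P(a)x,P(a)^{-1}s)$. It turns $\mathcal A$ into a product of translates of $P(a)T$ and its orthogonal complement. By (J1) and (J4), it preserves the relation $s^*=(x^*)^{-1}$, the divergence and the index, and it takes Newton systems to Newton systems. The next lemma is therefore valid after any rescaling.

**Lemma 2.** *Let $p,v\in\Omega$, $g=P(p^{1/2})$, $\hat x=g^{-1}x^*$ and $\hat s=gs^*$. There is a unique $\zeta=\zeta(p,v)$ with*
$$\big(g(v+\zeta),\ g^{-1}(v^{-1}-\zeta)\big)\in\mathcal A.$$
*It satisfies*

$$\langle\zeta,\hat x-\hat s\rangle=D(gv)+\|\zeta\|^2+\langle\zeta,v-v^{-1}\rangle.\tag{5}$$

*Computing $\zeta$, or the orthogonal projection of a vector onto $g^{-1}T$, takes one Newton system.*

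*Proof.* The spaces $g^{-1}T$ and $gT^\perp$ are orthogonal complements. The projection $\pi f$ of $f$ onto the first is $g^{-1}\xi$, where $\xi$ solves the Newton system with data $(p,g^{-1}f)$.

Take a known point $(x,s)\in\mathcal A$, and put $\alpha=g^{-1}x-v$ and $\beta=v^{-1}-gs$. The conditions on $\zeta$ read $\zeta-\alpha\in g^{-1}T$ and $\zeta-\beta\in gT^\perp$. Their unique solution is $\zeta=\alpha+\pi(\beta-\alpha)$. Since $(x^*,s^*)\in\mathcal A$,

$$v+\zeta-\hat x\in g^{-1}T,\qquad v^{-1}-\zeta-\hat s\in gT^\perp.\tag{6}$$

These two vectors are orthogonal. Expanding their inner product and using $\langle v-\hat x,v^{-1}-\hat s\rangle=-D(gv)$ gives (5). □

**Lemma 3.** *Let $w\in\Omega$, $g=P(w^{1/2})$ and $n=\zeta(w,e)$.*

*(i) $\|n\|^2\le D(w)(D(w)+4)$.*

*(ii) If $w\in\mathcal C$, then $gn=-\operatorname{grad}\Phi(w)$, $\|n\|=\lambda(w)$ and*
$$\Phi(w)-\Phi(x^*)\le D(w)\le\lambda(w)^2\max_i\nu_i.$$

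*(iii) If $\|n\|<1$, then $x=g(e+n)$ lies in $\mathcal C$ and $\lambda(x)\le\|n\|^2$.*

*(iv) If $D(w)\le2$, then $w_+=g\big(n/2+(e+n^2/4)^{1/2}\big)$ lies in $\Omega$ and $D(w_+)\le D(w)/2$.*

*Proof.* (i) By (5), $\|n\|\le\|\hat x-\hat s\|$, and $\|\hat x-\hat s\|^2=\sum\sigma_i(\sigma_i+4)$.

(ii) Here $gn\in T$ and $w^{-1}-P(w)^{-1}gn\in e+T^\perp$, which gives the two identities. It also shows that $n$ is the projection of $e-gs$ onto $g^{-1}T$ for every $s\in e+T^\perp$. Hence

$$\lambda(w)\le\|e-P(w^{1/2})s\|\qquad(w\in\mathcal C,\ s\in e+T^\perp).\tag{7}$$

By convexity, $\Phi(w)-\Phi(x^*)\le\langle e-w^{-1},w-x^*\rangle=D(w)$. Finally,
$$D(w)=\langle\hat x-e,e-\hat s\rangle=\langle\hat x-e,n\rangle,\qquad\|\hat x-e\|^2=\sum\nu_i\sigma_i\le D(w)\max_i\nu_i,$$
and the Cauchy–Schwarz inequality gives the last bound.

(iii) Put $s=g^{-1}(e-n)$. Then $(x,s)\in\mathcal A$ and $x\in\Omega$. By (J4), $P(x^{1/2})s$ has the same eigenvalues as $e-n^2$. Apply (7).

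(iv) Put $k=(e+n^2/4)^{1/2}$. The elements $k\pm n/2$ lie in $\Omega$ and are inverse to each other. We have $\|k-e\|_1\le\|n\|^2/8$ and $\|\hat x+\hat s\|_\infty\le4$. Thus (5) gives

$$D(w_+)=D(w)-\tfrac12\langle n,\hat x-\hat s\rangle+\langle k-e,\hat x+\hat s\rangle\le\tfrac12D(w).\qquad\square$$

## 4. Explicit Metric and Step-Size Selection

We now define a *cycle*, whose purpose is to halve a bound $H$ on the divergence. Its input consists of a reference point $a\in\Omega$, a point $w\in\Omega$, and numbers $K\ge2$ and $H\ge K^2$. Put

$$R=\sqrt H,\qquad\rho=1/2000,\qquad M=R/\rho.$$

*Preparation.* Rescale so that $a=e$. Replace each eigenvalue of $w$ by the nearest point of the interval $[1/(2K^2),\,2K^2]$. For this truncated $w$, put

$$u=w^{1/2},\qquad z_0=u-u^{-1}.$$

Note that $\|z_0\|_\infty\le\sqrt2K\le2R$. Then rescale a second time, by $P(u^{-1/2})$.

In this section $(x^*,s^*)$ denotes the solution after the first rescaling, and
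$$\bar x=P(u^{-1/2})x^*,\qquad\bar s=P(u^{1/2})s^*$$
denotes the solution after the second. The iteration runs in the latter coordinates.

*Iteration.* Start with $p=q=e$ and repeat the following step $\lceil72000K\rceil$ times.

1. Put $g=P(p^{1/2})$, $\ z=J(p)\big(z_0+R\tau(p)\big)$ and $v=\frac12\big(z+(z^2+4e)^{1/2}\big)$. Thus $v\in\Omega$ and $v-v^{-1}=z$.
2. Compute $\zeta=\zeta(p,v)$ and the step-size $\eta=R/(R+\|\zeta\|)$.
3. Decompose $f=e-gq$ as $f'+f''$, with $f'\in g^{-1}T$ and $f''\in gT^\perp$.
4. Put $\delta=\eta\zeta/M+f'$, and replace $(p,q)$ by $p_+=g(e+\delta)$, $\ q_+=g^{-1}(e-\delta)$.

*Output.* Return the average of the points $gv$ with weights proportional to $\eta$, transformed back to the original coordinates.

Each step takes two Newton systems. The next two lemmas need no further assumption on the input.

**Lemma 4.** *In every step $p,q\in\Omega$, $\|f\|_1\le4\rho^2$, $\|\delta\|\le2\rho$ and $\|v\|_\infty\le5R$. The first two assertions also hold for the final pair $(p,q)$.*

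*Proof.* Initially $f=0$. If $\|f\|_1\le4\rho^2$, then $\|\delta\|\le\rho+4\rho^2\le2\rho$, so $p_+,q_+\in\Omega$. By (J4), the next $f$ has the same eigenvalues as $\delta^2$, and $\|\delta^2\|_1\le4\rho^2$. Finally, (3) and (J3) give $\|z\|_\infty\le4R$, so $\|v\|_\infty\le4R+1\le5R$. □

We measure progress by the potential

$$\Theta(p,q)=M\Big(\langle p,\bar s\rangle+\langle q,\bar x\rangle+\langle z_0,\tau(p)\rangle+\frac R2\|\tau(p)\|^2\Big).$$

**Lemma 5.** *Every step satisfies*
$$\Theta(p_+,q_+)-\Theta(p,q)\le-\eta\big(D(gv)-H/2\big)-H/6.$$

*Proof.* Put $\hat x=g^{-1}\bar x$ and $\hat s=g\bar s$. We have $p_+-p=g\delta$ and $q_+-q=g^{-1}(f''-\eta\zeta/M)$. The first two terms of $\Theta$ therefore change by

$$\Delta_1=\eta\langle\zeta,\hat s-\hat x\rangle+M\langle f',\hat s\rangle+M\langle f'',\hat x\rangle.$$

By (6), $\langle f',\hat s\rangle=\langle f',v^{-1}-\zeta\rangle$ and $\langle f'',\hat x\rangle=\langle f'',v+\zeta\rangle$. Using (5), together with $\eta\zeta=M(\delta-f')$ and $z=v-v^{-1}$, we obtain

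$$\Delta_1=-\eta D(gv)-\eta\|\zeta\|^2-M\langle\delta,z\rangle+M\langle f,v\rangle+M\langle f''-f',\zeta\rangle.$$

Now $\|\zeta\|=R(1-\eta)/\eta$ and $\|f''-f'\|=\|f\|$. By Lemma 4, the last two terms are at most $20\rho H$ and $4\rho H/\eta$.

With $d=\tau(p_+)-\tau(p)$, the other two terms of $\Theta$ change by

$$\Delta_2=M\Big(\langle z_0+R\tau(p),d\rangle+\frac R2\|d\|^2\Big).$$

Since $\|z_0+R\tau(p)\|_\infty\le4R$, Lemma 1 gives

$$\Delta_2\le M\big(\langle z,\delta\rangle+64R\|\delta\|^2\big)\le M\langle z,\delta\rangle+256\rho H.$$

The terms $M\langle z,\delta\rangle$ cancel in the sum. As $\eta\le1$,

$$\Delta_1+\Delta_2\le-\eta\Big(D(gv)-\frac H2\Big)-\frac H\eta\Big(\frac{\eta^2}2+(1-\eta)^2-280\rho\Big).$$

The last bracket is at least $1/3-0.14>1/6$. □

It remains to bound the total decrease of $\Theta$. The index and the midpoint $u$ enter through the following estimate.

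**Lemma 6.** *If $\gamma(a)\le K$ and $D(w)\le H$, then for all $y\in V$*

$$\langle\bar x-\bar s-z_0,y\rangle^2\le H\big(4K\|y\|^2+2K^2\|y\|_\infty^2\big).\tag{8}$$

*Proof.* We work in the coordinates with $a=e$. First, the truncation does not increase $D(w)$. Indeed, for $w=\sum w_ic_i$,
$$D(w)+2r=\sum_i\big(w_i\langle c_i,s^*\rangle+w_i^{-1}\langle c_i,x^*\rangle\big).$$
The $i$-th term is convex in $w_i$ and minimal at $(\langle c_i,x^*\rangle/\langle c_i,s^*\rangle)^{1/2}$. By (4), this number lies in $[1/(2K^2),2K^2]$. From now on $w=u^2$ is the truncated point.

By (J2), $L(s^*)\ge L(x^*)^{-1}$ as self-adjoint operators. Hence
$$\langle x^*,\alpha^2\rangle+\langle s^*,\beta^2\rangle+2\langle\alpha,\beta\rangle\ge0\qquad(\alpha,\beta\in V).$$
Taking $\alpha=ty-u^{-1}$ and $\beta=u$ gives, for all real $t$,

$$t^2\langle x^*,y^2\rangle-2t\langle u^{-1}\circ(x^*-w),y\rangle+D(w)\ge0.$$

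Therefore $\langle u^{-1}\circ(x^*-w),y\rangle^2\le H\langle x^*,y^2\rangle$. Exchanging $(x^*,u)$ and $(s^*,u^{-1})$ gives $\langle u\circ(s^*-w^{-1}),y\rangle^2\le H\langle s^*,y^2\rangle$.

Since $\gamma(e)\le K$, we have $x^*+s^*\le(K+2)e+b$ for some $b\ge0$ with $\operatorname{tr}b\le K^2$. Also $K+2\le 2K$. Thus the element $\omega=u^{-1}\circ(x^*-w)-u\circ(s^*-w^{-1})$ satisfies

$$\langle\omega,y\rangle^2\le2H\langle x^*+s^*,y^2\rangle\le H\big(4K\|y\|^2+2K^2\|y\|_\infty^2\big).\tag{9}$$

Now consider the self-adjoint operator

$$\Lambda=2\int_0^\infty P\big(u^{1/2}\circ\exp(-tu)\big)\,dt.$$

In the decomposition (J2) for $u=\sum u_ic_i$, it acts on $V_{ij}$ as $2\sqrt{u_iu_j}/(u_i+u_j)\in(0,1]$. So it does not increase $\|\cdot\|$. It preserves $\overline\Omega$ and fixes $e$, so it does not increase $\|\cdot\|_\infty$ either. Comparing scalars on each $V_{ij}$ gives
$$\Lambda L(u^{-1})=P(u^{-1/2}),\qquad\Lambda L(u)=P(u^{1/2}).$$
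Hence $\Lambda\omega=(\bar x-u)-(\bar s-u^{-1})=\bar x-\bar s-z_0$. Applying (9) to $\Lambda y$ proves (8). □

**Proposition 1.** *A cycle solves $O(K)$ Newton systems and returns a point $w'\in\Omega$. If $\gamma(a)\le K$ and $D(w)\le H$, then $D(w')\le H/2$.*

*Proof.* Only the last assertion needs proof. Taking primitive idempotents for $y$ in (8) gives $\|\bar x-\bar s-z_0\|_\infty\le2RK$. Since $\bar s=\bar x^{-1}$,
$$\|\bar x\|_\infty\le1+\|\bar x-\bar s\|_\infty\le1+2R+2RK\le4RK.$$

Let $(p,q)$ be the final pair, and put $y=\tau(p)$. We have $q=P(p^{-1/2})(e-f)$ with $\|f\|_1\le4\rho^2$. Lemma 1, applied at $p^{-1}$, and (3) give $\|\tau(q)+y\|_1\le32\rho^2$. By (3) we also have $p-e\ge y$ and $q-e\ge\tau(q)$. Using (8) and $\|y\|_\infty\le2$,

$$\begin{aligned}\frac{\Theta(p,q)-\Theta(e,e)}M&\ge-\langle\bar x-\bar s-z_0,y\rangle+\frac R2\|y\|^2-32\rho^2\|\bar x\|_\infty\\&\ge R\Big(-2\sqrt K\|y\|-3K+\frac12\|y\|^2-K\Big)\ \ge\ -6RK.\end{aligned}$$

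So $\Theta$ decreases by at most $6MRK=12000KH$ in total. Summing Lemma 5 over the $\lceil72000K\rceil$ steps yields $\sum\eta\,(D(gv)-H/2)\le0$. The convexity of $D$ completes the proof. □

## 5. Main Convergence Theorem

We can now state the main result. All implied constants are absolute.

**Theorem 1.** *Let $V$ be a Euclidean Jordan algebra of rank $r$, let $x_0\in\mathcal C$, and put $\gamma=\gamma(x_0)$. A point $x_1\in\mathcal C$ with $\lambda(x_1)\le1/4$ can be computed deterministically, accessing the constraints only through Newton systems, at the following cost.*

*(i) If numbers $K\ge\gamma$ and $H\ge D(x_0)$ are given, the number of Newton systems is*
$$O\big(K\log(2+H/K^2)\big).$$

*(ii) Without such information, it is*
$$O\big(\gamma\log(2+\min\{\lambda(x_0),\,r/\gamma\})\big).$$

*The iterates $x_{k+1}=x_k-\operatorname{grad}\Phi(x_k)$, $k\ge1$, remain in $\mathcal C$ and converge quadratically to $x^*$, with*

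$$\lambda(x_{k+1})\le\lambda(x_k)^2,\qquad\Phi(x_k)-\Phi(x^*)\le3\lambda(x_k)^2.$$

*Proof.* (i) Start from $w=x_0$, and let the output of each cycle replace $w$. Let $j\ge0$ be the least integer with $2^jK^2\ge H$. Run $j$ cycles with reference point $x_0$, parameter $K$, and successive divergence bounds $2^jK^2,\dots,2K^2$. By Proposition 1, this costs $O(Kj)$ systems and gives $D(w)\le K^2$.

Next, for $i=\lceil\log_2K^2\rceil,\dots,2$ in decreasing order, run a cycle with the current $w$ as reference point, parameter $2^{i/2}$ and divergence bound $2^i$. By (4), the hypotheses of Proposition 1 hold each time. The total cost is $O(\sum_i2^{i/2})=O(K)$, and afterwards $D(w)\le2$.

Six steps as in Lemma 3(iv) give $D(w)\le1/32$. By Lemma 3(i), $n=\zeta(w,e)$ then satisfies

$$\|n\|\le1/2.\tag{10}$$

By Lemma 3(iii), the point $x_1=P(w^{1/2})(e+n)$ has the required properties.

(ii) Compute $\lambda=\lambda(x_0)$. For $K=2,4,8,\dots$ run the procedure of (i) from $x_0$ with
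$$H=K^2\min\{2\lambda^2,\ 1+r/K\},$$
until (10) holds. The procedure is well defined and has the stated cost for every $K$, and (10) alone certifies its result.

If $K\ge\gamma$, then $D(x_0)\le K^2+rK$ by (2), and $D(x_0)\le2K^2\lambda^2$ by Lemma 3(ii) and (4). So the search stops with $K<2\gamma$. Put $\ell=\log(2+\min\{\lambda,r/\gamma\})$. The trial with parameter $K$ costs $O\big(K(\ell+\log(2\gamma/K))\big)$ systems. The sum over powers of two below $2\gamma$ is $O(\gamma\ell)$.

Finally, Lemma 3(ii) and (iii) give $x_{k+1}\in\mathcal C$ and $\lambda(x_{k+1})\le\lambda(x_k)^2$. Lemma 3(ii) and (4) give $D(x_k)\le\lambda(x_k)^2(D(x_k)+2)$, and hence $\Phi(x_k)-\Phi(x^*)\le D(x_k)\le3\lambda(x_k)^2$. Together with Lemma 3(i), this shows that $\lambda(x_k)^2$ is comparable to $D(x_k)$. Near $x^*$ the latter is comparable to $\|x_k-x^*\|^2$, so the convergence is also quadratic in norm. □

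In particular, accuracy $\varepsilon$ in $\Phi$ costs a further $O(\log\log(1/\varepsilon))$ systems as $\varepsilon\to0$.

**Corollary 1.** *Under (1), $O(\kappa\log(2+r/\kappa))$ Newton systems suffice to reach $\lambda\le1/4$. In general, for every $t\ge1$,*

$$\gamma(x_0)\le\max\Big\{2,\ \Big(\sum_i\sigma_i^t\Big)^{1/(t+1)}\Big\}.$$

*Proof.* Under (1), all $\sigma_i\le\kappa$, so $\gamma\le\kappa$. The function $K\mapsto K\log(2+r/K)$ is increasing, so Theorem 1(ii) applies. The second claim follows from $(\sigma-K)_+\le\sigma^tK^{1-t}$. □

**Example 1.** Let $V=\mathbb R^r$ with the componentwise product, $r\ge2$. Require the first two coordinates to be equal, and take $x_0=2e$. Then $x^*=e$. The iterates of [9] are multiples of $e$, and each step has local length $(1+2\lambda-\sqrt{1+4\lambda})/(2\lambda)<1$. A step thus changes the iterate by a relative amount below $r^{-1/2}$, and at least order $\sqrt r$ steps are needed to reach $\lambda\le1/4$.

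**Example 2.** A grasp with $N$ frictional contacts corresponds to a product of $N$ cones of rank two. Suppose that (1) holds at all but $k$ contacts, and that it holds with $\kappa'$ in place of $\kappa$ at the others. Then $\gamma\le\max\{\kappa,\sqrt{2k\kappa'}\}$, so $O\big((\kappa+\sqrt{k\kappa'})\log(2+N)\big)$ systems suffice.

## 6. Optimality of the Bound

Let $\mathcal S(N)$ be the algebra of real symmetric $N\times N$ matrices. A *deterministic method* receives $x_0$, poses Newton systems one after another, and returns an element of $\mathcal S(N)$. Its queries and its output may be arbitrary functions of $x_0$ and the previous answers, but it has no other access to $T$. The algorithms of [9] and of Theorem 1 are of this kind.

The proof below uses a resisting oracle that hides a chain by a rotation, as in [14], [3]. We need an elementary case of the results in [6].

**Lemma 7.** *A symmetric operator on a Euclidean space of dimension at least $2l$ has a scalar compression to some subspace of dimension $l$.*

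*Proof.* Take orthonormal eigenvectors $y_1,\dots,y_{2l}$ with eigenvalues $t_1\ge\dots\ge t_{2l}$. For $i\le l$, choose a unit vector in $\operatorname{span}\{y_i,y_{l+i}\}$ with Rayleigh quotient $t_l$. These vectors span the required subspace. □

**Theorem 2.** *Let $\nu_1,\dots,\nu_d>1$ and $K\ge16$. Put $\sigma_i=\nu_i+\nu_i^{-1}-2$ and $Q=\sum_{i\le d}\lfloor\sigma_i/K\rfloor$. Let $N$ be sufficiently large in terms of these data. For every deterministic method on $\mathcal S(N)$ that solves at most*

$$\frac K8\log\Big(1+\frac{8Q}K\Big)-2$$

*Newton systems, there are constraints and a point $x_0\in\mathcal C$ with the following properties.*

*(i) The eigenvalues of $x^*$ relative to $x_0$ are $\nu_1^{\pm1},\dots,\nu_d^{\pm1},1,\dots,1$.*

*(ii) The method does not return a point $x\in\mathcal C$ with $\Phi(x)-\Phi(x^*)\le1/2$.*

*Proof.* After rescaling by $P(x_0^{-1/2})$, the starting point is $I$ and the cost is $\langle c,x\rangle-\log\det x$, up to a constant. Here $c$ is the original starting point. It therefore suffices to construct a positive definite matrix $c$, which is shown to the method, and a hidden subspace $T$. Put $n=\lfloor(K/8)\log(1+8Q/K)\rfloor$. We may assume $n\ge2$; the method makes at most $n-2$ queries.

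*Step 1: dividing the spectrum.* Define integers by
$$\ell_{n+1}=0,\qquad k_j=\lfloor8\ell_{j+1}/K\rfloor+1,\qquad\ell_j=\ell_{j+1}+k_j\qquad(j=n,\dots,1).$$
Then $1+8\ell_j/K\le(1+8/K)(1+8\ell_{j+1}/K)$, so $\ell_2<\ell_1\le Q$.

From the numbers $\sigma_i$ one can cut $Q$ pieces of size $K$. Assign $k_j$ pieces to each level $j\ge2$, and assign everything else, a positive amount, to level 1. Let $\mu_{ij}$ be the fraction of $\sigma_i$ assigned to level $j$, and put $\bar\mu_{ij}=\mu_{i1}+\dots+\mu_{ij}$. For $j\ge2$,

$$\sum_i\sigma_i(1-\bar\mu_{ij})=K\ell_{j+1},\qquad\sum_i(\sigma_i\mu_{ij})^2\ge k_jK^2>8K\ell_{j+1}.\tag{11}$$

*Step 2: the problem.* Let $E=E_1\oplus\dots\oplus E_n$ be an orthogonal sum. Each $E_j$ is spanned by orthonormal vectors $f_{ij},f'_{ij}$ $(i\le d)$ and an auxiliary space $F_j$ orthogonal to them. Let $\Pi_j$ be the projection onto $U_j=E_1\oplus\dots\oplus E_j$. Put $u_i=\sum_j\sqrt{\mu_{ij}}f_{ij}$ and $u'_i=\sum_j\sqrt{\mu_{ij}}f'_{ij}$, and define

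$$X=\sum_i\big[(\nu_i-1)u_iu_i^\top+(\nu_i^{-1}-1)u'_iu_i'^\top\big],\qquad S=(I+X)^{-1}-I.$$

Thus $S$ arises from $X$ by exchanging $\nu_i$ and $\nu_i^{-1}$.

Fix $2\le j\le n-1$. Let $X_j,S_j$ be the compressions of $X,S$ to $E_j$, and put $C_j=(X_j+S_j)/2$. Direct computation gives

$$\langle C_j,X_j\rangle=\langle C_j,S_j\rangle=\|C_j\|^2=\frac12\sum_i(\sigma_i\mu_{ij})^2,$$

$$\beta_j:=-\langle S,X-\Pi_jX\Pi_j\rangle=2\sum_i\sigma_i(1-\bar\mu_{ij}^2).$$

By (11), $0<\beta_j\le4K\ell_{j+1}<\|C_j\|^2$. So $\theta_j=\beta_j/\|C_j\|^2$ lies in $(0,1)$.

If $\dim F_j$ is large enough, a symmetric matrix supported on $F_j$ can have a prescribed positive norm and a prescribed trace. Choose such a matrix $B_j$ with $\|B_j\|^2=\theta_j(1-\theta_j)\|C_j\|^2$, and with its trace chosen to make

$$Y_j=X-\Pi_jX\Pi_j+A_j,\qquad A_j=\theta_jC_j+B_j,$$

traceless. Then

$$\operatorname{tr}Y_j=0,\qquad\langle S,Y_j\rangle=0,\qquad\Pi_jY_j\Pi_j=A_j,\qquad\langle A_j,X_j-A_j\rangle=0.\tag{12}$$

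Put $T=\operatorname{span}\{X,Y_2,\dots,Y_{n-1}\}$. Choose $i$ with $\mu_{i1}>0$ and let $y=f'_{i1}$. Both $y^\top Xy$ and $\langle S,X\rangle=-2\sum_i\sigma_i$ are negative, so

$$c=I+\frac{\langle S,X\rangle}{y^\top Xy}\,yy^\top$$

is positive definite. By (12), $I+S-c$ is orthogonal to $T$.

We shall embed $E$ isometrically in $\mathbb R^N$, extending $X$, $S$ and the $Y_j$ by zero. For every such embedding the minimizer is $x^*=I+X$, which proves (i). The matrix $c$ depends only on the embedding of $E_1$.

*Step 3: one query reveals one level.* The answer to a query $(p,h)$ is the $\xi\in T$ with $\langle p^{-1}\xi p^{-1}-h,Y\rangle=0$ for all $Y\in T$. It depends on $p^{-1}$ and $h$ only through their compressions $G$ and $h'$ to $E$.

Let $2\le t\le n-1$. Suppose that $G$ and $h'$ are block diagonal with respect to $U_{t-1}$ and its complement in $E$, and scalar on that complement. The matrices $Z_j=X-Y_j=\Pi_jX\Pi_j-A_j$ are supported on $U_j$, and

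$$T=\operatorname{span}\{Z_2,\dots,Z_t\}+\operatorname{span}\{Y_t,\dots,Y_{n-1}\}.$$

Let $2\le j\le t\le k\le n-1$. The matrix $Y_k$ is traceless and has zero compression to $U_{k-1}$, so $\langle h',Y_k\rangle=0$. We also have $\langle GZ_jG,Y_k\rangle=0$. Indeed, unless $j=t=k$, the matrix $GZ_jG$ is supported on $U_{k-1}$. If $j=t=k$, the inner product is a multiple of $\langle X_t-A_t,A_t\rangle=0$.

Consequently, the solution of the Newton system on $\operatorname{span}\{Z_2,\dots,Z_t\}$ also solves the system on $T$. The answer is thus determined by the query and the embedding of $U_t$.

*Step 4: choosing the embedding.* Embed $E_1$ arbitrarily, reveal $c$, and put $W_1=\mathbb R^N$. When query number $t-1$ arrives with data $(p,h)$, the space $U_{t-1}$ is already embedded. Choose a subspace $W_t\subset W_{t-1}$ that is orthogonal to $U_{t-1}$, $p^{-1}U_{t-1}$ and $hU_{t-1}$, and on which $p^{-1}$ and $h$ have scalar compressions. The orthogonality conditions remove at most $3\dim E$ dimensions, and two applications of Lemma 7 retain a quarter of the rest, rounded down. For large $N$, all these subspaces therefore stay as large as needed.

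Embed $E_t$ in $W_t$ and answer as in Step 3. All later levels will also be embedded in $W_t$, so this answer is correct for the final problem.

When the method returns $x$, pass to a subspace of the last $W_t$ that is orthogonal to the embedded levels and on which $x$ compresses to a scalar $\chi$. Embed all remaining levels there; they include $E_n$.

For some $i$ we have $\sigma_i\mu_{in}=K$. Since $\nu_i-1\ge\sigma_i$, the Rayleigh quotient of $x^*$ exceeds $16$ at $f_{in}$, while it is below $1$ at $f'_{in}$. The inequalities $x^*/4\le x\le4x^*$ would then force both $\chi>4$ and $\chi<4$. So if $x$ is feasible, one of the eigenvalues $t_i$ of $P((x^*)^{-1/2})x$ lies outside $[1/4,4]$. In that case

$$\Phi(x)-\Phi(x^*)=\sum_i(t_i-1-\log t_i)\ge\log4-\tfrac34>\tfrac12.\qquad\square$$

**Corollary 2.** *Consider deterministic methods on $\mathcal S(N)$ that reach accuracy $1/2$ in $\Phi$, with $N$ sufficiently large in terms of the data below.*

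*(i) Prescribe any relative spectrum $\nu_1^{\pm1},\dots,\nu_d^{\pm1},1,\dots,1$ with index $\gamma\ge16$. Every such method solves more than $\gamma/5-2$ Newton systems on some problem with this spectrum.*

*(ii) Let $K\ge16$ and $H\ge K^2$. Every such method solves more than $(K/8)\log(1+2H/K^2)-2$ Newton systems on some problem with $\gamma(x_0)\le K$ and $D(x_0)\le H$. In this range, Theorem 1(i) is optimal up to a constant factor.*

*Proof.* (i) Take $K=\gamma$ in Theorem 2. Since $\gamma>2$, equality holds in (2), so $2\sum_{i\le d}(\sigma_i-\gamma)_+=\gamma^2$. Hence $Q\ge\gamma/2$, and $(\log5)/8>1/5$.

(ii) Take $d=\lfloor H/(2K)\rfloor$ and $\sigma_1=\dots=\sigma_d=K$. Then $\gamma(x_0)\le K$, $D(x_0)=2dK\le H$ and $Q=d\ge H/(4K)$. □

The problems in (ii) satisfy (1) with $\kappa=K+2$. So in this model, no bound that is independent of $r$ and logarithmic in $D(x_0)$ can have an exponent of $\kappa$ below one. The symmetry assumption in (i) cannot be dropped. If a single relative eigenvalue $\nu>1$ differs from $1$, then $\Delta<\log\nu$, and the damped Newton method needs only $O(1+\log\nu)$ steps.
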